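# The Price of Combining Candidate Models in Multiple Robust Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Multiple robust (MR) learning evaluates a recommender from biased feedback, assuming that a linear combination of candidate inverse propensities, or of candidate imputed errors, is accurate. We determine the best guarantee possible under this assumption. Consider $n$ independently observed user-item pairs with deterministic bounded errors and propensities bounded below by a constant. Suppose there are $d$ fixed bounded candidates, and the accurate combination has coefficient $\ell_1$ norm at most a known $B\ge1$. In the worst case over candidates, the minimax absolute error has order

$$\frac1{\sqrt n}+\min\Big\{1,\ \frac dn,\ \frac Bn\sqrt{\min(d,n)\log(2+d/n)}\Big\}.$$

For learning over $N$ hypotheses, $2\le N\le2^n$, the first term becomes $\sqrt{\log N/n}$. Convex combinations therefore allow the root-$n$ rate exactly when $d=O(n)$. A new add-one estimator attains these rates. By contrast, with $n$ propensity candidates, every estimator linear in the observed errors, including MR, has worst-case error at least $n^{-1/4}$ up to logarithms.

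## 1 Introduction

Ratings in recommender systems are observed with unequal and unknown probabilities, so the observed average loss is biased. Inverse propensity score (IPS) and doubly robust estimators correct this bias using one propensity model and at most one imputation model. Li et al. (2023) proposed the MR estimator, which regresses the observed errors on many candidates of both kinds and only asks for an accurate linear combination. Their generalization bound has order $\|\hat\eta\|_1\sqrt{\log|\mathcal H|/n}$, where $\hat\eta$ is the fitted coefficient vector and $\mathcal H$ is the hypothesis class.

The number of candidates does not appear in this bound, which suggests that candidates are free as long as their weights are small. However, the bound treats $\hat\eta$ as given. It leaves open the cost of not knowing which combination is accurate.

In this paper, we determine that cost, for fixed bounded candidates and propensities bounded below by a constant. It is $B/n$ times the discrepancy bound of Spencer (1985) for $d$ sets on $n$ points, capped at $\min(1,d/n)$. As $n\to\infty$, the root-$n$ rate can be guaranteed for all candidates if and only if

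$$d=O\big(\max\{\sqrt n,\ n/B^2\}\big).$$

The upper bound uses an estimator that asks what balancing weight each pair would receive if it were added to the sample. It never estimates the propensities, so their squared estimation error does not enter. The lower bounds show that no method improves its estimation error or excess risk beyond constants. They also show that no ridge penalty or sample split makes the original MR estimator optimal.

## 2 Related Work

**Multiple Robust.** Han and Wang (2013) developed multiple robust calibration, and Chan (2013) gave a least squares version close to the estimator of Li et al. (2023). These consistency results concern a fixed number of models.

**Debiasing with Large Model Classes.** Wang and Shah (2024) obtained root-$n$ estimation with sparse logistic propensities and arbitrary outcome regressions. Bradic et al. (2019) proved lower bounds under approximate sparsity, for Gaussian designs with roughly $n^2$ or more features. The closest general result is that of Gu et al. (2026). For a correct outcome class with critical radius $\delta$, they obtain the rate $n^{-1/2}+\delta^2$, which is optimal in the worst case over such classes. These three works assume i.i.d. data with noisy outcomes, whereas we use the finite population of Li et al.

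For $\ell_1$ combinations, the aggregation rate that plays the role of $\delta^2$ is $\min\{1,d/n,B\sqrt{\log(2+d/(B\sqrt n))/n}\}$ (Tsybakov 2003; Rigollet and Tsybakov 2011). It is $O(n^{-1/2})$ only for $d=O(\sqrt n)$. Our rate can be polynomially smaller. At $d=n^{0.8}$ and $B=n^{0.1}$, it is $n^{-1/2}$ instead of about $n^{-0.4}$.

**Techniques.** Our balancing program follows minimax balancing (Hirshberg and Wager 2021), and matching one fold on another follows Wang and Shah. The add-one identity is a Bernoulli form of the Mecke formula. Forward and backward martingales go back to Lyons and Zheng (1988), and Aden-Ali et al. (2023) used them for leave-one-out errors. The appendix draws on Cohen et al. (2015), the potential method of Batson, Spielman, and Srivastava (2012), and Maurey's empirical method. Random-sign confounding is in the spirit of Robins and Ritov (1997).

## 3 The Proposed Method

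### 3.1 Problem Definition and Preliminary

Index the user-item pairs by $i\in[n]$. The prediction errors form an unknown deterministic vector $e\in[0,1]^n$, and the target is $\mathcal E_{ideal}=n^{-1}\sum_i e_i$. The indicators $o_i\sim\mathrm{Bernoulli}(1/w_i)$ are independent, with unknown inverse propensities $w\in[1,\Gamma]^n$. We observe $O=\{i:o_i=1\}$ and the errors on $O$.

The number $\Gamma>1$ is known and fixed. All constants $c,C$, including those implicit in $\asymp$, depend only on $\Gamma$. Write $A+i=A\cup\{i\}$, and let $f_A$ be the vector $f$ set to zero outside $A$.

Given $J,K\ge1$, fixed candidates $w^1,\dots,w^J\in[1,\Gamma]^n$ and $m^1,\dots,m^K\in[0,1]^n$, and a known $B\ge1$, define

$$\mathcal W=\Big\{\sum_j\eta_jw^j:\|\eta\|_1\le B\Big\}\cap[1,\Gamma]^n,\qquad \mathcal M=\Big\{\sum_k\eta_km^k:\|\eta\|_1\le B\Big\}\cap[0,1]^n.$$

The *multiple robust model* is $\Theta=\{(w,e):w\in\mathcal W\text{ or }e\in\mathcal M\}$. Put $d=J+K$ and

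$$\psi(k)=\min\big\{k,\ B\sqrt{k\log(2+d/k)}\big\},\qquad \Psi=\psi(\min(d,n)),$$

with $\psi(0)=0$. Note that $\psi(k)$ is increasing and $\psi(k)/k$ is nonincreasing.

**Theorem 1 (Minimax Rate).** *For all $n,J,K$ and $B\ge1$,*

$$\sup_{\text{candidates}}\ \inf_{\hat{\mathcal E}}\ \sup_{(w,e)\in\Theta}\mathbb E|\hat{\mathcal E}-\mathcal E_{ideal}|\ \asymp\ \frac1{\sqrt n}+\frac\Psi n,$$

*where the infimum is over all estimators, possibly randomized.*

The upper bound is proved in this section and the lower bound in Section 4.

### 3.2 Add-One Multiple Robust Estimator

If $w$ were known, IPS would evaluate a linear function $\langle z,w\rangle$ with an observed vector $z$. We replace $z$ by a vector $g$ on another fold that acts on $\mathcal W$ in nearly the same way. We then estimate $\langle g,w\rangle$ directly. Let $\kappa=25\sqrt\Gamma$, and define the seminorm

$$\|v\|_*=\max_{f\in\mathcal W-\mathcal W}\langle v,f\rangle\le\Gamma\|v\|_1.$$

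**Algorithm 1: Add-One Multiple Robust (AMR) Estimation,** with parameter $L\in[1,n]$.

1. Assign each of the $n$ pairs independently and uniformly to $S_1$, $S_2$ or $S_3$. Let $O_k=O\cap S_k$.
2. Let $\hat m$ minimize $\|(e-m)_{O_1}\|_2$ over $m\in\mathcal M$. With $r=e-\hat m$, compute $z=r_{O_2}$ and $R=\kappa^2\|r_{O_1}\|_2$.
3. For $A\subseteq S_3$, let $g(A)$ minimize $\|z-g\|_*$ over vectors supported on $A$ with $\|g\|_2\le R$ and $\|g\|_\infty\le\sqrt{n/L}$. Break ties by least Euclidean norm.
4. Draw independent $\tau_i\sim U[0,1]$ for $i\in O_3$. Set $A_t=\{i\in O_3:\tau_i\le t\}$ and $\bar g=4\int_{1/2}^{3/4}g(A_t)\,dt$.
5. Return

$$\mathcal E_{AMR}=\frac3n\Big[\sum_{i\in S_2}\hat m_i+\langle z-\bar g,w^1\rangle+4\int_{1/2}^{3/4}t\sum_{i\in S_3}g_i(A_t+i)\,dt\Big].$$

The map $g$ uses no errors from $S_3$, so $g_i(A_t+i)$ can be computed even when $i$ is unobserved. The algorithm solves $O(n^2)$ convex programs.

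The next lemma shows that the last term in the bracket estimates $\langle\bar g,w\rangle$. It requires no stability of the map $g$.

**Lemma 1 (Add-One Concentration).** *Let $S$ be finite, let $\tau_i\sim U[0,w_i]$ for $i\in S$ be independent with $1\le w_i\le W$, and let $A_t=\{i:\tau_i\le t\}$. Let $g$ map each $A\subseteq S$ to a vector supported on $A$, with $\|g(A)\|_2\le R$ and $\|g(A)\|_\infty\le M$. Set*

$$Z=\int_{1/2}^{3/4}\Big\{t\sum_{i\in S}g_i(A_t+i)-\langle g(A_t),w\rangle\Big\}dt.$$

*For every $x>0$, with probability at least $1-2\exp(-x)$, we have $|Z|\le2WR\sqrt x+4WMx$.*

*Proof.* Assume $R,M>0$. We use the standard change of rates for a finite-state jump process with bounded rates $q_t(A,A')$. For bounded positive $u_t(A,A')$, the likelihood ratio

$$\prod_{\text{jumps}}u\ \cdot\ \exp\Big(-\int\sum_{A'}q_t(A_t,A')\{u_t(A_t,A')-1\}\,dt\Big)$$

has mean one. On $[1/2,3/4]$, an absent index $i$ enters $A_t$ at rate $1/(w_i-t)$. In reversed time, a present index leaves at rate $1/t$.

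For $|\lambda|\le1/(2WM)$, put $c_i(t)=\lambda t(w_i-t)g_i(A_t+i)$, so that $|c_i|\le1/2$. Let $\Pi=\prod_{i:\tau_i\in(1/2,3/4]}(1+c_i(\tau_i))$. Take $u=1+c_i$ in forward time and $u=1/(1+c_i)$ in reversed time. Then both

$$U=\Pi\exp\Big(-\int\sum_{i\notin A_t}\frac{c_i}{w_i-t}dt\Big),\qquad U'=\Pi^{-1}\exp\Big(\int\sum_{i\in A_t}\frac{c_i}{t(1+c_i)}dt\Big)$$

have mean one. The factor $\Pi$ cancels in their product. Since $c_i/(1+c_i)\ge c_i-2c_i^2$,

$$\log(UU')\ge-\lambda Z-2\int\sum_{i\in A_t}\frac{c_i^2}t\,dt\ge-\lambda Z-\frac{\lambda^2W^2R^2}2.$$

Cauchy–Schwarz gives $\mathbb E\sqrt{UU'}\le1$, so $\mathbb E\exp(-\lambda Z/2)\le\exp(\lambda^2W^2R^2/4)$. Apply Markov's inequality with $\lambda=\pm\min\{2\sqrt x/(WR),1/(2WM)\}$. ∎

It remains to control the replacement of $z$ by $g$. For a compact $\mathcal F\subset\mathbb R^n$, define

$$\rho_{\mathcal F}(A)=\max_{f\in\mathcal F}\ \min\big\{\|f-f'\|_1:\|f'\|_2\le\kappa\|f_A\|_2\big\}.$$

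This measures the part of $f$ that is not controlled by its values on $A$. It is nonincreasing in $A$. Also define the misspecification errors

$$\varepsilon_w=n^{-1/2}\min_{f\in\mathcal W}\|w-f\|_2,\qquad\varepsilon_e=n^{-1/2}\min_{m\in\mathcal M}\|e-m\|_2.$$

**Theorem 2 (Error of AMR).** *For every $(w,e)$ and $x\ge L$, with probability at least $1-6\exp(-x)$,*

$$|\mathcal E_{AMR}-\mathcal E_{ideal}|\le C\Big[\frac x{\sqrt{nL}}+\varepsilon_w\varepsilon_e+\frac{\rho_{e-\mathcal M}(O_1)+\rho_{\mathcal W-\mathcal W}(A_{1/2})}n\Big].$$

*Proof.* Give each unobserved $i\in S_3$ an independent time $\tau_i\sim U(1,w_i]$. Conditionally on the folds, $O_1$ and $O_2$, Lemma 1 then applies with $S=S_3$. By substitution,

$$\frac n3(\mathcal E_{AMR}-\mathcal E_{ideal})=\sum_i\Big(\mathbf 1_{i\in S_2}-\frac13\Big)e_i+\sum_{i\in S_2}(o_iw_i-1)r_i+4Z+\langle z-\bar g,w^1-w\rangle.\tag1$$

Apply Hoeffding's inequality to the first sum, and to the second conditionally on the folds and $O_1$. Apply Lemma 1 to $Z$, using $R\le\kappa^2\sqrt n\,\varepsilon_e\le\kappa^2\sqrt n$. With the stated probability, all three terms are at most $Cx\sqrt{n/L}$ in absolute value.

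We bound the last term deterministically. Write $\rho_1=\rho_{e-\mathcal M}(O_1)$. There is an $r'$ with $\|r'\|_2\le R/\kappa$ and $\|r-r'\|_1\le\rho_1$. Clip it to $[-1,1]$ and restrict it to $O_2$. The result $z'$ satisfies

$$\|z'\|_\infty\le1,\qquad\|z'\|_2\le R/\kappa,\qquad\|z-z'\|_1\le\rho_1.$$

Let $g$ range over vectors supported on $A$ with $\|g\|_2\le\kappa\|z'\|_2$. Since $\mathcal W-\mathcal W$ is convex and compact, the minimax theorem gives

$$\min_g\|z'-g\|_*=\max_{f\in\mathcal W-\mathcal W}\big\{\langle z',f\rangle-\kappa\|z'\|_2\|f_A\|_2\big\}\le\rho_{\mathcal W-\mathcal W}(A).$$

The inequality follows from $\langle z',f\rangle\le\|z'\|_2\|f'\|_2+\|f-f'\|_1$.

Clipping the minimizer at $\sqrt{n/L}$ makes it feasible in Step 3. This changes it in $\ell_1$ by at most $\|g\|_2^2\sqrt{L/n}\le\kappa^2\sqrt{nL}$. Averaging over the sets $A_t\supseteq A_{1/2}$ yields

$$\|z-\bar g\|_*\le\rho_{\mathcal W-\mathcal W}(A_{1/2})+\Gamma\rho_1+\Gamma\kappa^2\sqrt{nL}.$$

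Finally, let $\bar w\in\mathcal W$ be closest to $w$. Writing $w^1-w=(w^1-\bar w)+(\bar w-w)$ bounds the last term of (1) in absolute value by

$$\|z-\bar g\|_*+\Gamma\rho_1+2R\sqrt n\,\varepsilon_w.$$

Since $R\le\kappa^2\sqrt n\,\varepsilon_e$, the theorem follows. ∎

### 3.3 Multiple Robust Learning at the Optimal Rate

The next lemma, proved in the appendix, bounds both $\rho$ terms.

**Lemma 2 (Control by a Random Sample).** *Let $V\in[-1,1]^{n\times d}$, and let $\mathcal F$ be a nonempty compact subset of $\{V\eta:\|\eta\|_1\le2B\}\cap[-1,1]^n$. Let $Q$ contain each index independently with probability at least $1/(6\Gamma)$. For $x\ge1$, with probability at least $1-4\exp(-x)$, we have $\rho_{\mathcal F}(Q)\le C(\Psi+x)$.*

**Theorem 3 (Tail Bound of AMR).** *For every $(w,e)$ and $x\ge L$, with probability at least $1-14\exp(-x)$,*

$$|\mathcal E_{AMR}-\mathcal E_{ideal}|\le C\Big[\frac x{\sqrt{nL}}+\frac\Psi n+\varepsilon_w\varepsilon_e\Big].$$

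*Proof.* Each of $O_1$ and $A_{1/2}$ has independent memberships, with probabilities $1/(3w_i)$ and $1/(6w_i)$ respectively. Apply Lemma 2 to $e-\mathcal M$ with columns $e,m^1,\dots,m^K$. Apply it also to $(\mathcal W-\mathcal W)/\Gamma$ with columns $w^j/\Gamma$, padding with zero columns where needed. Substitute into Theorem 2, using that $\rho$ scales linearly with $\mathcal F$ and that $x/n\le x/\sqrt{nL}$. ∎

On $\Theta$, the product $\varepsilon_w\varepsilon_e$ vanishes. Taking $L=1$ and integrating the tail proves the upper bound in Theorem 1.

Now let each hypothesis $h\in\mathcal H$ have an error vector $e^h\in[0,1]^n$ and its own $K$ imputation candidates, which define $\mathcal M^h$. The multiple robust assumption is that $w\in\mathcal W$, or that $e^h\in\mathcal M^h$ for all $h$.

**Theorem 4 (Generalization Error Bound).** *Suppose this assumption holds, $|\mathcal H|\le N$, and $2\le N\le2^n$. If $\hat h$ minimizes $\mathcal E_{AMR}(h)$ with $L=\log_2N$, then*

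$$\mathbb E\,\mathcal E_{ideal}(\hat h)-\min_{h\in\mathcal H}\mathcal E_{ideal}(h)\le C\Big[\sqrt{\frac{\log N}n}+\frac\Psi n\Big].$$

*Proof.* The excess risk is at most twice the largest estimation error over $\mathcal H$. By a union bound, Theorem 3 with $x=L+s$ holds for all $h$ with probability at least $1-14\exp(-s)$. Integrate over $s\ge0$. ∎

The costs of the hypotheses and of the candidates therefore add. The coefficient norm does not multiply $\sqrt{\log N}$.

## 4 Lower Bounds

Throughout this section, $\mu=(\Gamma+1)/2$ and $\alpha=(\Gamma-1)/2$. Vectors in $\mathbb R^k$ are padded with zeros to length $n$.

### 4.1 Lower Bounds for All Methods

We need a small dictionary whose convex hull contains a large cube. Such inclusions are known for random polytopes (Giannopoulos and Hartzoulaki 2002; Litvak et al. 2005). We include a short proof.

**Lemma 3 (Cube in a Convex Hull).** *There is an absolute constant $C_0$ such that, for $D\ge C_0k$, some $D$ vectors in $\{\pm1\}^k$ (repetitions allowed) have a convex hull containing $\gamma[-1,1]^k$, where $\gamma\ge c\min\{1,\sqrt{\log(2+D/k)/k}\}$.*

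*Proof.* For $1\le b\le k$, split $[k]$ into $b$ blocks of size at most $2k/b$. Fix $v$ and draw $\sigma$ uniformly from $\{\pm1\}^k$. On each block $I$, Paley–Zygmund and symmetry give $\mathbb P(\langle\sigma,v_I\rangle\ge\|v_I\|_2/2)\ge3/32$. Hence, with $\gamma=\sqrt{b/(8k)}$,

$$\mathbb P(\langle\sigma,v\rangle\ge\gamma\|v\|_1)\ge(3/32)^b.$$

For any distribution on $\mathbb R^k$ and $\epsilon\le1/2$, some $O(k\epsilon^{-1}\log(1/\epsilon))$ points of its support meet every halfspace of probability at least $\epsilon$. This is the $\epsilon$-net theorem (Blumer et al. 1989). Thus at most $C_0^bk$ sign vectors satisfy $\max_j\langle\sigma^j,v\rangle\ge\gamma\|v\|_1$ for all $v$. Comparing support functions gives the inclusion. Take $b=\min\{k,\lfloor\log(D/k)/\log C_0\rfloor\}$. ∎

**Theorem 5 (Optimality).** *For all $n,J,K$ and $B\ge1$, each of the following holds for some choice of candidates.*

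*(a) If $d$ exceeds an absolute constant, every integrable estimator has absolute bias at least $c\Psi/n$ at some point of $\Theta$.*

*(b) Every estimator has expected absolute error at least $c(n^{-1/2}+\Psi/n)$ at some point of $\Theta$.*

*(c) For $2\le N\le2^n$, there is a class of at most $N$ hypotheses, with ratings in $[0,1]$ and absolute loss, for which every learner has worst-case expected excess risk at least $c(\sqrt{\log N/n}+\Psi/n)$ under the assumption of Theorem 4.*

*Proof of (a).* Set $D=\max(J,K)-1$ and $k=\min(n,\lfloor D/C_0\rfloor)\asymp\min(n,d)$. Take $\sigma^j$ and $\gamma$ from Lemma 3, and put $\beta=\min(1,B\gamma/2)$. Then $\beta k\ge c\Psi$.

- If $J\ge K$, use the propensity candidates $\mu\mathbf1$ and $\mu\mathbf1+\alpha\sigma^j$. Set $(\beta_1,\beta_2)=(\beta,1)$.
- Otherwise, use the imputation candidates $\mathbf1/2$ and $(\mathbf1+\sigma^j)/2$. Set $(\beta_1,\beta_2)=(1,\beta)$.

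The other list is arbitrary. For $\sigma\in\{\pm1\}^k$ and $\theta\in\{\pm1\}$, consider

$$w=\mu\mathbf1+\alpha\beta_1\sigma,\qquad e=(\mathbf1+\theta\beta_2\sigma)/2.\tag2$$

The vector $\beta\sigma$ is $\lambda=\beta/\gamma\le B/2$ times a convex combination of the $\sigma^j$. The required coefficient norm is therefore $|1-\lambda|+\lambda\le B$, so $(w,e)\in\Theta$.

Draw the signs independently with $\mathbb P(\sigma_i=s)=(\mu+\alpha\beta_1s)/(2\mu)$. Then $\mathbb P(o_i=1,\sigma_i=s)=1/(2\mu)$ for both values of $s$. Consequently, the law of the data does not depend on $\theta$. However,

$$\mathbb E_\theta\,\mathcal E_{ideal}=\frac12+\theta\,\frac{\alpha\beta k}{2\mu n}.$$

For one value of $\theta$, the average bias has magnitude at least $\alpha\beta k/(2\mu n)\ge c\Psi/n$.

*Proof of (c).* We use two constructions. For the first, let $w=w^1=\mu\mathbf1$. Take $j=\lfloor\log_2N\rfloor$ disjoint blocks of a common odd size $l\ge n/(3j)$. Ratings are independent fair bits on the blocks and zero elsewhere. Hypotheses are constant, 0 or 1, on each block and zero elsewhere.

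Let $\phi(s)$ be the expected absolute value of a sum of $s$ fair signs. A block with $s$ observed ratings contributes at least $(\phi(l)-\phi(s))/2$ to the expected total excess loss. For even $u<l$,

$$\phi(u+1)-\phi(u)=2^{-u}\binom u{u/2}\ge\frac c{\sqrt l}.$$

At least half of the integers in $[s,l-1]$ are even, and $\mathbb E(l-s)=(1-1/\mu)l$. The excess risk is thus at least $cj\sqrt l/n\ge c\sqrt{\log N/n}$.

For the second construction, use $e$ in (2) as the ratings, with a uniform $\theta$ and $\mathcal H=\{\mathbf0,\mathbf1\}$. The two error vectors are $e$ and $\mathbf1-e$, so the multiple robust assumption holds. The total losses are $n/2\pm X$, where $X=\sum_i(e_i-1/2)$ and $\mathbb E|X|\ge c\Psi$.

Since $\theta$ is independent of the data, the unobserved part of $X$ has conditional mean zero. The observed part is a sum of independent symmetric terms and has expected magnitude at most $\sqrt n$. The excess risk is therefore at least $(c\Psi-\sqrt n)/n$.

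The larger of the two bounds proves (c). When $d$ is too small for (a), $\Psi$ is bounded and the first construction suffices.

*Proof of (b).* In the first construction with $N=2$, threshold an estimate of the mean rating at $l/(2n)$. The resulting learner has excess risk at most twice the estimation error. This gives the lower bound $cn^{-1/2}$, which we combine with (a). ∎

This completes the proof of Theorem 1. Part (a) also shows that the exact unbiasedness asserted after sample splitting in Theorem 1 of Li et al. (2023) cannot hold for all candidates.

### 4.2 In-depth Analysis of MR

Call an estimator *linear* if $n\hat{\mathcal E}=a_0+\sum_{i\in O}a_ie_i$, where the $a_i$ depend only on $O$, the candidates and independent randomness. With fixed candidates, MR is linear for every ridge penalty and sample split chosen without looking at the errors.

**Theorem 6 (Limit of Linear Estimators).** *If $n_0=\min(J,n)$ is sufficiently large, there are propensity candidates for which every linear estimator satisfies*

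$$\sup_{w\in\mathrm{conv}\{w^j\},\ e\in[0,1]^n}\mathbb E|\hat{\mathcal E}-\mathcal E_{ideal}|\ge\frac{c\,n_0^{3/4}}{n\log^{3/2}n_0}.$$

*Proof.* Let $k\asymp n_0$ be a power of two with $2k+1\le n_0$. Let $\mathcal S$ consist of the rows of a $k\times k$ Hadamard matrix and their negatives. Use the candidates $\mu\mathbf1$ and $\mu\mathbf1+\alpha\sigma$ for $\sigma\in\mathcal S$, with repetitions if needed. Let $\Delta$ be $n$ times the supremum in the theorem. We may assume $\Delta\le k/(4\Gamma)$.

*The bias vector.* For $v\in[-1,1]^n$, let $X_v=\sum_{i\in O}a_iv_i-\sum_iv_i$. This is $n$ times the difference of the estimation errors at $e=(\mathbf1\pm v)/2$. Hence $\mathbb E_w|X_v|\le2\Delta$ for $w$ in the convex hull.

Put $b_i(w)=\mathbb E_w[o_ia_i]-1$. Then $\mathbb E_wX_v=\langle v,b(w)\rangle$, so $\|b(w)\|_1\le2\Delta$. Also, $1+b_i(w)$ is $1/w_i$ times a function of the other coordinates of $w$. It follows that

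$$\sum_{i\le k}\frac{\partial b_i}{\partial w_i}=-\sum_{i\le k}\frac{1+b_i}{w_i}\le-\frac k{2\Gamma}.\tag3$$

*The prior.* Let $D=\log_2k$, $s=\lfloor\sqrt k\rfloor$ and $\delta=\alpha/(4s)$. Bernstein's inequality gives $|P'(0)|\le D\max_{[-1,1]}|P|$ for polynomials of degree at most $D$. By Hahn–Banach, there is a signed measure $\nu$ on $[-1,1]$ with $\|\nu\|\le D$ and $\int P\,d\nu=P'(0)$ for these polynomials.

Draw $t_1,\dots,t_s$ from $|\nu|/\|\nu\|$ and $\sigma^1,\dots,\sigma^s$ uniformly from $\mathcal S$, all independently. Define

$$w(\zeta)=\mu\mathbf1+\delta\sum_{l<s}t_l\sigma^l+\delta\zeta\sigma^s,\qquad u(\zeta)=\mathbb E\langle\sigma^s,b(w(\zeta))\rangle.$$

For real $|\zeta|\le2$, the vector $w(\zeta)$ lies in the convex hull, and $w_i(\zeta)-1\ge\alpha/2$. Since $\mathbb E\,\sigma^s(\sigma^s)^T=I_k$, inequality (3) gives $u'(0)\le-\delta k/(2\Gamma)$.

*Polynomial approximation.* Let $\zeta$ be complex with $|\zeta|\le2$. The probability of a set $O$ extends analytically as a product of factors $1/w_i(\zeta)$ and $(w_i(\zeta)-1)/w_i(\zeta)$. Only the first $k$ factors depend on $\zeta$. Each has modulus at most $\sqrt{1+s^{-2}}$ times its value at $\operatorname{Re}\zeta$. Thus

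$$|u(\zeta)|\le(1+s^{-2})^{k/2}\cdot2\Delta\le16\Delta\le4k.$$

By Cauchy's estimate, the degree-$D$ Taylor polynomial approximates $u$ on $[-1,1]$ within $4k2^{-D}=4$. For large $k$, we obtain

$$\Big|\int u\,d\nu\Big|\ge|u'(0)|-4D\ge\frac{\delta k}{4\Gamma}.$$

*Summing the directions.* Put $v=\sum_{l\le s}\frac{d\nu}{d|\nu|}(t_l)\,\sigma^l$. By exchangeability of the pairs $(t_l,\sigma^l)$,

$$\big|\mathbb E\langle v,b(w(t_s))\rangle\big|=\frac s{\|\nu\|}\Big|\int u\,d\nu\Big|\ge\frac{\alpha k}{16\Gamma D}.$$

Each of the first $k$ coordinates of $v$ is a sum of $s$ independent fair signs. The left side is therefore at most $2\Delta\,\mathbb E\|v\|_\infty\le2\Delta\sqrt{2s\log(2k)}$. Hence $\Delta\ge ck^{3/4}/\log^{3/2}k$. ∎

At $J=n$ and $K=B=1$, AMR has error $O(n^{-1/2})$ for all candidates. On the candidates above, MR has worst-case error at least $cn^{-1/4}/\log^{3/2}n$.

## 5 Conclusion

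We determined the optimal estimation and learning rates for multiple robustness with $\ell_1$-bounded combinations. Convex combinations keep the root-$n$ rate up to a number of candidates proportional to the population size. Reaching that limit requires an estimator that is nonlinear in the errors.

The rates are worst-case over fixed candidates and treat $\Gamma$ as a constant. We do not determine the sharp dependence on $\Gamma$, which matters for very sparse feedback. Nor do we treat imputation models that are accurate only for the mean of a noisy error.

## Appendix: Proof of Lemma 2

Let $a=1/(18\Gamma)$. By coupling, assume that $Q\supseteq Q_1\cup Q_2\cup Q_3$, where the $Q_j$ are independent Bernoulli($a$) samples of $[n]$. Let $v_i^T$ be the rows of $V$. The first two samples control all but $O(d+x)$ coordinates. The third controls the rest.

**Step 1: leverage.** For $i\in A$, let $\lambda_i(A)=v_i^T(\sum_{j\in A}v_jv_j^T)^+v_i$, and set $\lambda_i(A)=0$ otherwise. These numbers lie in $[0,1]$ and sum to at most $d$. Also, $\lambda_i(A+i)$ is nonincreasing in $A$.

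Apply Lemma 1 with $g=\lambda$, $R=\sqrt d$, $M=1$ and all $w_i=3/(4a)$, identifying $A_{3/4}$ with $Q_1$. With probability at least $1-2\exp(-x)$,

$$\Lambda:=\sum_i\lambda_i(Q_1+i)\le8\int_{1/2}^{3/4}t\sum_i\lambda_i(A_t+i)\,dt\le C(d+x).$$

Let $G=\sum_{i\in Q_1}v_iv_i^T$, let $E$ be its range, and let $I=\{i:v_i\in E,\ v_i^TG^+v_i\le1\}$. Note that $Q_1\subseteq I$. For $i\notin Q_1$, the leverage $\lambda_i(Q_1+i)$ equals 1 if $v_i\notin E$, and equals $u/(1+u)$ with $u=v_i^TG^+v_i$ otherwise. Hence

$$|I^c|+\sum_{i\in I}v_i^TG^+v_i\le2\Lambda.\tag4$$

**Step 2: a small exceptional set.** Condition on $Q_1$ and work on $E$. Start with $T=G$ and $H'=\emptyset$. For each $i\in I$ in turn, compute $u=v_i^TT^{-1}v_i$ and update as follows.

- If $i\in Q_2$, add $(2/a)v_iv_i^T$ to $T$.
- If $i\notin Q_2$ and $u\le a/2$, subtract $v_iv_i^T$ from $T$.
- Otherwise, add $i$ to $H'$.

The matrix $T$ stays positive definite on $E$. The process $(1+a/2)^{|H'|}\det G/\det T$ is a supermartingale. Indeed, its expected multiplier in one step is

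$$\frac a{1+2u/a}+\frac{1-a}{1-u}\le(a-u)+(1-a+u)=1\quad\text{if }u\le a/2,$$

and is at most $a/2+(1-a)(1+a/2)\le1$ otherwise.

At the end, (4) gives $\log(\det T/\det G)\le\operatorname{tr}(G^{-1}(T-G))\le4\Lambda/a$. By Markov's inequality, $|H'|\le C(\Lambda+x)$ with probability at least $1-\exp(-x)$.

On the events of Steps 1 and 2, the set $H=H'\cup I^c$ has size $\ell\le C(d+x)$. Positivity of the final $T$ gives, for every $f=V\eta$,

$$\|f_{H^c}\|_2^2\le\|f_{Q_1}\|_2^2+(1+2/a)\|f_{Q_2}\|_2^2\le(2+2/a)\|f_Q\|_2^2.\tag5$$

**Step 3: the exceptional coordinates.** Condition on $Q_1,Q_2$, and put $b=a/32$. Let $f^*(k)$ be the $k$-th largest value of $|f_i|$ on $H$. Let $f^\circ(k)$ be the $k$-th largest on $H\cap Q_3$, or zero if there is none. For $1\le k\le\ell$ and a sufficiently large $C_1$, set

$$\gamma_k=C_1B\sqrt{\log(2\ell/k)\log(2+d/k)/k}.$$

We claim that, with probability at least $1-\exp(-bk)$,

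$$f^*(k)\le f^\circ(\lceil bk\rceil)+2\gamma_k\quad\text{for all }f\in\mathcal F.\tag6$$

Let $s_0=c_1k/\log(2+d/k)$, with $c_1$ small enough that

$$s_0\log(3+6d/s_0)\le c_1k\{2+\log_2(6/c_1)\}\le bk.$$

If $s_0<1$, then $\gamma_k\ge1$ for large $C_1$, and (6) is immediate. Otherwise let $s=\lfloor s_0\rfloor$. Let $\mathcal N$ be the set of averages of $s$ vectors, each equal to zero or to $\pm2B$ times a column of $V$. Then

$$|\mathcal N|\le\binom{2d+s}s\le(3+6d/s)^s\le\exp(bk).$$

Each $f\in\mathcal F$ is the expectation of such an average with independent terms. By Hoeffding's inequality, a given coordinate deviates by more than $\gamma_k$ with probability at most $2\exp(-s\gamma_k^2/(8B^2))\le bk/\ell$. So some $\tilde f\in\mathcal N$ is within $\gamma_k$ of $f$ on all but at most $bk$ coordinates of $H$.

By Chernoff's inequality and a union bound, with probability at least $1-\exp(bk)\exp(-2bk)$, the following holds for every $\tilde f\in\mathcal N$: the sample $Q_3$ contains at least $8bk$ of the $\lceil k/2\rceil$ coordinates of $H$ where $|\tilde f_i|$ is largest.

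For the approximant of $f$, these coordinates have $|\tilde f_i|\ge f^*(k)-\gamma_k$, because $k-bk\ge k/2$. At least $7bk$ of the sampled ones then have $|f_i|\ge f^*(k)-2\gamma_k$. This proves (6).

**Step 4: the decomposition.** With probability at least $1-\exp(-x)$, inequality (6) holds for all $k$ with $Cx\le k\le\ell$. Define $f'=f$ outside $H$. On $H$, shrink the $k$-th largest coordinate to magnitude $\min\{f^*(k),f^\circ(\lceil bk\rceil)\}$, keeping its sign.

Each value of $\lceil bk\rceil$ occurs at most $1/b+1$ times. Together with (5), this gives

$$\|f'\|_2^2\le(3+34/a)\|f_Q\|_2^2\le\kappa^2\|f_Q\|_2^2.$$

Moreover, $\log(2+d/k)\le C\log(2+d/\ell)\log(2\ell/k)$ and $\sum_{k\le\ell}k^{-1/2}\log(2\ell/k)\le C\sqrt\ell$. Since $\|f\|_\infty\le1$,

$$\|f-f'\|_1\le\min\Big\{\ell,\ Cx+2\sum_{k\le\ell}\gamma_k\Big\}\le C(x+\psi(\ell)).$$

If $x\le d$, then $\ell\le C\min(d,n)$, so $\psi(\ell)\le C\Psi$. If $x>d$, then $\psi(\ell)\le\ell\le Cx$. The total failure probability is at most $4\exp(-x)$. ∎
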